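\documentclass{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vspan}{span}

\begin{document}

\title{Arithmetic Dependence of the Asymptotic Zero-Error Capacities of a Quantum Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quantum channel has positive zero-error classical capacity when some finite number of uses can carry one bit with no possibility of error. We ask whether that number is bounded once the dimensions of the channel are fixed, and show that it is not. We construct a circle of channels with four-dimensional input, depending analytically on a phase $z$. Their capacity vanishes when $z$ is transcendental or a root of unity of odd prime-power order. It is positive when $z$ is a root of unity of even order, and the number of uses needed is then within a constant factor of the order. We also determine exactly the dimensions in which finitely many tensor powers suffice to test a subspace for strong unextendibility. Finally, for every $q\geq1$ we give a circle of channels on $q+7$ input qubits, in which a dense set of channels transmit $q$ qubits per use perfectly, while another dense set cannot transmit even one bit perfectly. Hence neither the classical nor the quantum zero-error capacity has a regularised formula with continuous terms.
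\end{abstract}

\section{Introduction}\label{sec:intro}
The capacities of a quantum channel are harder to evaluate than those of a classical one, but the best understood of them still behave tamely as functions of the channel. The classical and quantum capacities are limits of entropic expressions evaluated on more and more channel uses~\cite{Holevo,SW,Devetak}, and in fixed dimension they are continuous~\cite{LS}. Shannon's zero-error capacity~\cite{Shannon} is not continuous, even classically, but classically the reason is simple. It depends only on which transition probabilities vanish, so in fixed dimension it takes finitely many values. Moreover, if one use of a classical channel cannot carry a bit perfectly, then no number of uses can.

The last statement fails for quantum channels. Duan~\cite{Duan} found a channel for which two uses succeed although one does not. Cubitt, Chen and Harrow~\cite{CCH} proved that the asymptotic zero-error classical capacity $C_0$ can be \emph{superactivated}: two channels with $C_0=0$ may have $C_0>0$ together. Their proof rests on a hierarchy of subspaces. A subspace $S\subseteq\CC^m\otimes\CC^n$ is \emph{$k$-extendible} if $(S^{\otimes k})^\perp$ contains a product state, and \emph{strongly unextendible} if this happens for no $k$. Every channel has an associated subspace, which is $k$-extendible exactly when $k$ uses can carry a bit. The $k$-extendible subspaces of dimension $d$ form an algebraic set $E_d^k$, and
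\begin{equation}\label{eq:chain}
  E_d^1\subseteq E_d^2\subseteq\cdots\subseteq E_d:=\bigcup_k E_d^k .
\end{equation}
The argument of Ref.~\cite{CCH} uses the fact that a countable union of proper algebraic sets has measure zero.

Is the union really infinite? If the chain~\eqref{eq:chain} always terminated, the channels with $C_0>0$ would be described by finitely many polynomial conditions, and a number of uses depending only on the dimension would detect them. Our main result is that the truth is very different: whether $C_0$ vanishes can depend on the arithmetic nature of a parameter. Write $\ell(\cE)$ for the least number of uses of $\cE$ that carry one bit without error. By the \emph{minimal polynomial} of an algebraic number we mean the one with coprime integer coefficients.

\begin{theorem}\label{thm:main}
There are explicit channels $\cE_z$ with input dimension $4$, depending real-analytically on a point $z$ of the unit circle, and a constant $c>0$, such that:
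\begin{enumerate}
\item If $z$ is a root of unity of even order $2r$, then $cr\leq\ell(\cE_z)\leq r$. In particular, $C_0(\cE_z)\geq1/r$.
\item $C_0(\cE_z)=0$ if $z$ is transcendental, or if $z$ has minimal polynomial $f$ and an odd prime divides $f(1)$. This includes all roots of unity of odd prime-power order.
\item If $z_1z_2\cdots z_k=-1$, then a single use of $\cE_{z_1}\otimes\cdots\otimes\cE_{z_k}$ carries one bit without error.
\end{enumerate}
\end{theorem}

For example, the phase $e^{2\pi i/1024}$ gives positive capacity and the phase $e^{2\pi i/1021}$ gives none. The theorem leaves some algebraic phases undecided, such as the roots of unity of order $15$. It extends to all larger input dimensions, by first applying a channel that fixes four levels and sends the remaining levels into them.

One consequence is an explicit example of asymptotic superactivation in the smallest possible dimension. The existence proof of Ref.~\cite{CCH} needs input dimension $16$.

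\begin{corollary}\label{cor:super}
Let $z_\pm=(\pm1+i\sqrt{15})/4$. Then $C_0(\cE_{z_+})=C_0(\cE_{z_-})=0$, but $C_0(\cE_{z_+}\otimes\cE_{z_-})\geq1$. No such pair exists if one of the channels has input dimension below $4$.
\end{corollary}

For subspaces we can settle the question in every dimension. The chain either stops at once or never stops.

\begin{theorem}\label{thm:chain}
Consider $d$-dimensional subspaces of $\CC^m\otimes\CC^n$. If
\begin{equation}\label{eq:range}
  m,n\geq3\quad\text{and}\quad m+n-1\leq d\leq mn-6,
\end{equation}
then $E_d^k\neq E_d$ for every $k$. In all other cases, $E_d^1=E_d$.
\end{theorem}

The lower bound $1/r$ in Theorem~\ref{thm:main} is small for most roots of unity, so one might hope that the arithmetic only affects negligible rates. In fact it can decide almost the whole capacity, and it does so for the zero-error \emph{quantum} capacity $Q_0$ as well.

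\begin{theorem}\label{thm:dirichlet}
For every integer $q\geq1$ there are channels $\cF_z$ on $q+7$ input qubits, depending real-analytically on a point $z$ of the unit circle, such that:
\begin{itemize}
\item If $C_0(\cE_z)=0$, then $C_0(\cF_z)=Q_0(\cF_z)=0$.
\item If $C_0(\cE_z)>0$, then $C_0(\cF_z)\geq Q_0(\cF_z)\geq q$.
\end{itemize}
Both cases occur on dense subsets of the circle.
\end{theorem}

Along this circle, then, the capacities resemble Dirichlet's indicator function of the rationals. This rules out the two usual ways of describing a capacity.

\begin{corollary}\label{cor:formula}
Let $C$ be $C_0$ or $Q_0$, and consider channels with the input and output dimensions of $\cF_z$.
\begin{enumerate}
\item If $f$ is a pointwise limit of continuous real functions of the channel, then $\sup_z|f(\cF_z)-C(\cF_z)|\geq q/2$.
\item If $f_1,f_2,\ldots$ are upper bounds on $C$, and each set $\{\cE:f_j(\cE)<q\}$ is semialgebraic, then for all but countably many $z$ we have $\inf_jf_j(\cF_z)\geq q$ although $C(\cF_z)=0$.
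\end{enumerate}
\end{corollary}

The first part covers every regularised formula $\lim_k\frac1kg_k(\cE^{\otimes k})$ with continuous $g_k$. In the worst case, such a formula improves on the constant guess $(q+7)/2$ by at most $7/2$ bits. The second part covers every hierarchy of semidefinite programming bounds whose data depend semialgebraically on the channel. For classical channels neither obstruction exists: there $C_0$ is upper semicontinuous and has semialgebraic level sets.

The closest earlier work is Shirokov's~\cite{Shirokov}; see also~\cite{Shirokov2}. He constructed channels with four-dimensional input that need arbitrarily many uses to transmit a \emph{qubit} perfectly. We borrow his mechanism, in which phases accumulate along GHZ-type states. The channels of Ref.~\cite{Shirokov}, however, carry a classical bit in a single use, and the converse bound there covers only a bounded total phase. Our task is to exclude all codes, of all lengths, at a dense set of phases. We do this by reducing modulo a prime, where the phase disappears and the subspace becomes the span of an unextendible product basis. Wolf, Cubitt and P\'erez-Garc\'ia~\cite[Sec.~3.5]{WCP} recorded as open whether $\ell(\cE)$ can be finite but arbitrarily large, with no restriction on the dimension. For the ordinary quantum capacity, the analogous unboundedness was proved in Ref.~\cite{CEMOPS}.

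Superactivation of the \emph{one-shot} capacity in dimension $4$ is due to Duan~\cite{Duan}, who also pointed out that this dimension is minimal; a symmetric example is in Ref.~\cite{SS}. Cubitt and Smith~\cite{CS} showed that two channels with $C_0=0$ can have $Q_0>0$ together. The proof of Theorem~\ref{thm:dirichlet} uses Duan's observation that one noiseless qubit can enable a channel with $C_0=0$ to send many qubits~\cite{Duan}. Ahlswede et al.~\cite{ABBN} showed that zero-error capacities are discontinuous wherever they are positive, because a little full-rank noise destroys them. That effect is already present classically, whereas the Choi rank is constant along our circles.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:tensor} collects two facts about tensor products of matrix spaces. Theorem~\ref{thm:main} is proved in Section~\ref{sec:circle}, Theorem~\ref{thm:chain} in Section~\ref{sec:chain}, and Theorem~\ref{thm:dirichlet} in Section~\ref{sec:dirichlet}. Section~\ref{sec:conclusions} discusses what remains open.

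\section{Preliminaries}\label{sec:prelim}

\subsection{Quantum channels}
We identify $\CC^m\otimes\CC^n$ with the space $\MM_{m\times n}$ of coefficient matrices, and write $\MM_n$ for $\MM_{n\times n}$. Since we will change the ground field, it is best to avoid complex conjugation in the basic definition.

\begin{definition}
Let $S$ be a linear space of $m\times n$ matrices over a field. A \emph{null pair} of $S$ is a pair of nonzero vectors $(u,v)$ with $u^TMv=0$ for all $M\in S$. The space is \emph{transitive} if it has no null pair.
\end{definition}

Over $\CC$, the pair $(u,v)$ is null iff $\bar u\otimes\bar v\in S^\perp$. So $S$ is $k$-extendible iff $S^{\otimes k}$ has a null pair. Transitivity survives enlarging $S$, and multiplying it on either side by an invertible matrix.

The \emph{confusability space} of a channel $\cE$ with Kraus operators $A_i$ is $S(\cE)=\vspan\{A_i^\dagger A_j\}$~\cite{Duan,DSW}. It is self-adjoint, contains the identity, and satisfies $S(\cE\otimes\cF)=S(\cE)\otimes S(\cF)$. Two input vectors $\psi,\varphi$ give orthogonal outputs iff $(\bar\psi,\varphi)$ is a null pair of $S(\cE)$. Thus $\ell(\cE)$ is the least $k$ for which $S(\cE)$ is $k$-extendible.

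The capacities $C_0$ and $Q_0$ are the suprema of the rates, in bits and qubits per use, of codes with no error at all. We have $Q_0\leq C_0$, and $C_0(\cE)=0$ iff $S(\cE)$ is strongly unextendible.

For spaces of square matrices, write $S\succeq S'$ if $V^\dagger SV\subseteq S'$ for some isometry $V$. This relation is a preorder and is compatible with tensor products, and $S\succeq\CC I_1$ always holds. By the Knill--Laflamme criterion~\cite{KL}, $\cE$ transmits a $D$-dimensional system perfectly iff $S(\cE)\succeq\CC I_D$.

We turn subspaces into channels by a version of Duan's construction~\cite[Lemma~2]{Duan} that depends smoothly on a parameter.

\begin{lemma}\label{lem:realise}
Let $M_1(z),\ldots,M_h(z)$ be square matrices with entries polynomial in $z$ and $\bar z$. Suppose that for $|z|=1$ their span $S_z$ is self-adjoint and contains $I$. Then there are channels with confusability spaces $S_z$, whose Kraus operators are real-analytic and semialgebraic functions of $z$ on the unit circle.
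\end{lemma}
\begin{IEEEproof}
Choose $\epsilon>0$ with $2\epsilon\|M_l(z)\|<1$ for all $l$ and all $|z|=1$. For $a=0,1,2,3$, put
\begin{equation}
  P_{l,a}=\frac1{4h}\bigl(I+\epsilon\, i^aM_l+\epsilon\, i^{-a}M_l^\dagger\bigr).
\end{equation}
These matrices are positive definite, lie in $S_z$, and sum to $I$. They span $S_z$, because $\sum_ai^{-a}P_{l,a}=\epsilon M_l/h$. The Kraus operators $P_{l,a}^{1/2}\otimes\ket{l,a}$ have mutually orthogonal ranges, so their confusability space is $S_z$. The square root is analytic and semialgebraic on positive-definite matrices.
\end{IEEEproof}

\subsection{Basic facts from algebra and topology}
We use four standard results.

\emph{Dimension bound}~\cite[Thm.~1.2]{DMR}. A transitive subspace of $\MM_{m\times n}$ has dimension at least $m+n-1$.

\emph{Extension of homomorphisms}~\cite[Thm.~5.21]{AM}. Any homomorphism from a subring of $\CC$ to an algebraically closed field extends to a \emph{valuation ring} of $\CC$. This is a subring that contains $x$ or $1/x$ for each complex $x\neq0$.

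\emph{Baire's theorem}~\cite[Ch.~7]{Oxtoby}. A pointwise limit of continuous real functions on the circle is continuous at some point.

\emph{Semialgebraic sets}~\cite[Ch.~2]{BCR}. The preimage of a semialgebraic set under a semialgebraic map is semialgebraic. A semialgebraic subset of the circle is a finite union of points and arcs.

\section{Tensor products of transitive spaces}\label{sec:tensor}
An \emph{unextendible product basis}, not necessarily orthogonal, is a set of rank-one matrices with transitive span. Such spans remain transitive under tensor products~\cite[Cor.~3.4]{DMR}, \cite{CCH}. We need this in positive characteristic too, so we include the proof.

\begin{lemma}\label{lem:upb}
Let $S$ and $T$ be transitive spaces over any field, with $S$ spanned by rank-one matrices. Then $S\otimes T$ is transitive. In particular, so is every $S^{\otimes k}$.
\end{lemma}
\begin{IEEEproof}
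Given nonzero $u=\sum_iu_i\otimes\ket i$ and $v=\sum_jv_j\otimes\ket j$, choose $i,j$ with $u_i,v_j\neq0$. Some rank-one $ab^T\in S$ has $(a^Tu_i)(b^Tv_j)\neq0$. Then $u'=(a^T\otimes I)u$ and $v'=(b^T\otimes I)v$ are nonzero, so some $N\in T$ has $u'^TNv'\neq0$. This number equals $u^T(ab^T\otimes N)v$.
\end{IEEEproof}

The next lemma shows that transitivity can only be lost when there is enough room.

\begin{lemma}\label{lem:room}
Let $S\subseteq\MM_{m\times n}$ and $T$ be transitive complex spaces. If $S\otimes T$ has a null pair, then $m,n\geq3$ and $\dim S\leq mn-6$.
\end{lemma}
\begin{IEEEproof}
Write the null pair as $u=\sum_{i=1}^ax_i\otimes x_i'$ and $v=\sum_{j=1}^by_j\otimes y_j'$, with each of the four families linearly independent. Define subspaces of $\MM_{a\times b}$ by
\begin{equation}
\begin{aligned}
  S'&=\{(x_i^TMy_j)_{ij}:M\in S\},\\
  T'&=\{(x_i'^TNy_j')_{ij}:N\in T\}.
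\end{aligned}
\end{equation}
By linear independence both are transitive, so both have dimension at least $a+b-1$. The null-pair condition says that $\sum_{ij}M'_{ij}N'_{ij}=0$ for all $M'\in S'$ and $N'\in T'$. Hence $2(a+b-1)\leq ab$, that is, $(a-2)(b-2)\geq2$. This forces $a,b\geq3$ and $a+b\geq7$.

The map $M\mapsto(x_i^TMy_j)_{ij}$ takes $\MM_{m\times n}$ onto $\MM_{a\times b}$. So the codimension of $S$ is at least that of $S'$, which is at least $\dim T'\geq6$.
\end{IEEEproof}

\section{A circle of channels with four-dimensional input}\label{sec:circle}
We start from an unextendible product basis built on the group $\ZZ_7$, and multiply one matrix entry by $z$. Under tensor products these factors multiply, which produces codes when their product is $-1$. On the other hand, if $z$ is congruent to $1$ modulo an odd prime, any code would reduce to a null pair for a tensor power of the original product basis, and none exists.

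\subsection{The channels and their codes}
Label the basis of $\CC^4$ by $0,1,2,4\in\ZZ_7$. Let $H_z$ be the seven-dimensional space of matrices
\begin{equation}\label{eq:H}
  \sum_{g\in\ZZ_7}t_gB_g(z)=
  \begin{pmatrix}
    t_0&t_1&t_2&t_4\\
    t_1&t_2&t_3&t_5\\
    t_2&t_3&t_4&t_6\\
    t_4&z\,t_5&t_6&t_1
  \end{pmatrix}.
\end{equation}
The $(i,j)$ entry is $t_{i+j}$, except that the $(4,1)$ entry carries the factor $z$. A null pair of $H_z$ is a solution of
\begin{subequations}\label{eq:null}
\begin{align}
  u_0v_0&=0,\label{eq:null0}\\
  u_iv_i+u_0v_{2i}+u_{2i}v_0&=0,\label{eq:nulla}\\
  \lambda_iu_iv_{2i}+u_{2i}v_i&=0,\label{eq:nullb}
\end{align}
\end{subequations}
for $i\in\{1,2,4\}$, where indices are taken modulo $7$, $\lambda_1=\lambda_2=1$ and $\lambda_4=z$.

For $|z|=1$ the space $H_z$ is self-adjoint, since $B_5^\dagger=\bar zB_5$ and the other $B_g$ are real symmetric. It contains $\Gamma=4B_0+B_1+B_2+B_4$, which is independent of $z$ and has eigenvalues $1,1,(5\pm\sqrt{21})/2$. We define $\cE_z$ by applying Lemma~\ref{lem:realise}, with $\epsilon=1/10$, to the seven matrices $\Gamma^{-1/2}B_g(z)\Gamma^{-1/2}$. Then $S(\cE_z)=\Gamma^{-1/2}H_z\Gamma^{-1/2}$, so we may study null pairs of $H_z$ instead.

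\begin{lemma}\label{lem:ghz}
If $z_1\cdots z_k=-1$, then $H_{z_1}\otimes\cdots\otimes H_{z_k}$ has the null pair
\begin{equation}\label{eq:ghz}
\begin{aligned}
  u^{(k)}&=\ket1^{\otimes k}+\ket2^{\otimes k}-\ket4^{\otimes k},\\
  v^{(k)}&=\ket0^{\otimes k}-\ket1^{\otimes k}+\ket2^{\otimes k}+\ket4^{\otimes k}.
\end{aligned}
\end{equation}
\end{lemma}
\begin{IEEEproof}
For $k=1$, substitute $u=(0,1,1,-1)$, $v=(1,-1,1,1)$ and $z=-1$ into~\eqref{eq:null}. For general $k$,
\begin{equation}
  (u^{(k)})^T\Bigl(\bigotimes_sB_{g_s}(z_s)\Bigr)v^{(k)}=u^TPv,
\end{equation}
where $P$ is the entrywise product of the $B_{g_s}(z_s)$. Different $B_g$ have disjoint supports. So $P=0$ unless all the $g_s$ equal some $g$, in which case $P=B_g(z_1\cdots z_k)=B_g(-1)$.
\end{IEEEproof}

\subsection{Reduction modulo a prime}
The definition of $H_1$ makes sense over any field $\KK$. For each $\omega\in\KK$ with $\omega^7=1$, put $w_\omega=(1,\omega,\omega^2,\omega^4)^T$. Then
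\begin{equation}\label{eq:fourier}
  w_\omega w_\omega^T=\sum_{g\in\ZZ_7}\omega^gB_g(1).
\end{equation}
If $\KK$ is algebraically closed and its characteristic is not $7$, there are seven such $\omega$, and these rank-one matrices span $H_1$.

\begin{lemma}\label{lem:H1}
Over an algebraically closed field $\KK$ of characteristic other than $2$, every $H_1^{\otimes k}$ is transitive.
\end{lemma}
\begin{IEEEproof}
First take $k=1$, and suppose that $u\neq0$ and $v\neq0$ satisfy~\eqref{eq:null} with $z=1$. The equations are symmetric in $u$ and $v$, so by~\eqref{eq:null0} we may assume $u_0=0$.

Suppose that $u_1u_2u_4\neq0$. By~\eqref{eq:nullb}, the ratio $v_i/u_i$ changes sign when $i$ is doubled. Three doublings return to $i$, so $v_1=v_2=v_4=0$. Then~\eqref{eq:nulla} gives $v_0=0$.

Otherwise there is an $i\in\{1,2,4\}$ with $u_i\neq0$ and $u_{2i}=0$. Equations \eqref{eq:nulla} and~\eqref{eq:nullb} at $i$ give $v_i=v_{2i}=0$. Next, \eqref{eq:nullb} at $4i$ gives $v_{4i}=0$, and~\eqref{eq:nulla} at $4i$ gives $v_0=0$.

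In both cases $v=0$, a contradiction, so $H_1$ is transitive. Unless the characteristic is $7$, Lemma~\ref{lem:upb} and~\eqref{eq:fourier} now give the result for all $k$.

In characteristic $7$, identify the basis vector $\ket{i_1,\ldots,i_k}$ with the monomial $X_1^{i_1}\cdots X_k^{i_k}$. The numbers $u^T(\bigotimes_sB_{g_s}(1))v$ are then the coefficients of the product $uv$ modulo the relations $X_s^7=1$. With $X_s=1+Y_s$, these relations become $Y_s^7=0$. The span of $1,X,X^2,X^4$ has the basis $1$, $Y$, $Y^2$, $4Y^3+Y^4$, whose lowest terms have the distinct degrees $0,1,2,3$. So if $u$ and $v$ are nonzero, their lexicographically lowest monomials in $Y_1,\ldots,Y_k$ have all exponents at most $3$. The lowest monomial of $uv$ has all exponents at most $6$, and it survives in the quotient.
\end{IEEEproof}

\begin{proposition}\label{prop:reduce}
Suppose that $z\in\CC$ is transcendental, or has minimal polynomial $f$ with $f(1)$ divisible by an odd prime $p$. Then $H_z$ is strongly unextendible.
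\end{proposition}
\begin{IEEEproof}
In the first case $\ZZ[z]\cong\ZZ[X]$, and we take $p=3$. In the second, $\ZZ[z]\cong\ZZ[X]/(f)$ by Gauss's lemma. Either way, there is a homomorphism $\phi:\ZZ[z]\to\overline{\mathbb F}_p$ with $\phi(z)=1$. Extend it to a valuation ring $\mathcal O\subseteq\CC$.

Suppose that $(u,v)$ is a null pair of $H_z^{\otimes k}$. Of any two nonzero complex numbers, one is an $\mathcal O$-multiple of the other. So, after dividing $u$ by a suitable one of its entries, all its entries lie in $\mathcal O$ and one of them equals $1$. Do the same for $v$. Now apply $\phi$ to the equations
\begin{equation}
  u^T\Bigl(\bigotimes_sB_{g_s}(z)\Bigr)v=0 .
\end{equation}
The vectors $\phi(u)$ and $\phi(v)$ are nonzero, so they form a null pair of $H_1^{\otimes k}$ over $\overline{\mathbb F}_p$. This contradicts Lemma~\ref{lem:H1}.
\end{IEEEproof}

\subsection{The number of channel uses}
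We next show that there are no short codes near $z=1$. As in Ref.~\cite{Shirokov}, we expand around the undeformed space. Here we bound each term of the expansion by a multiple of the unperturbed term, so that we need no estimate on the size of the latter.

\begin{proposition}\label{prop:short}
There is a constant $\kappa>0$ such that $H_z^{\otimes k}$ is transitive whenever $\kappa k|z-1|<\ln2$.
\end{proposition}
\begin{IEEEproof}
Define linear maps $\beta_z,\eta:\CC^4\otimes\CC^4\to\CC^7$ by
\begin{equation}
\begin{aligned}
  \beta_z(x\otimes y)&=\sum_g\bigl(x^TB_g(z)y\bigr)\ket g,\\
  \eta(x\otimes y)&=x_4y_1\ket5,
\end{aligned}
\end{equation}
so that $\beta_z=\beta_1+(z-1)\eta$. Since $H_1$ is transitive, compactness of the unit spheres gives a $\kappa>0$ with
\begin{equation}\label{eq:kappa}
  \|\eta(x\otimes y)\|\leq\kappa\|\beta_1(x\otimes y)\|
  \quad\text{for all }x,y\in\CC^4 .
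\end{equation}

Fix nonzero $u,v\in(\CC^4)^{\otimes k}$. For $R\subseteq\{1,\ldots,k\}$, let $\nu_R$ be the norm of the vector obtained from $u\otimes v$ by applying $\eta$ at the positions in $R$ and $\beta_1$ at the others. By Lemma~\ref{lem:H1}, $\nu_\emptyset>0$.

By~\eqref{eq:fourier}, the coordinates of $\beta_1(x\otimes y)$ in the Fourier basis of $\CC^7$ are $7^{-1/2}(w_\omega^Tx)(w_\omega^Ty)$. Thus, in suitable orthonormal bases, every coordinate of $\beta_1$ and of $\eta$ is a functional of $x$ times a functional of $y$. Take $s\in R$, and fix an output coordinate at every position other than $s$. This contracts $u$ and $v$ \emph{separately} to vectors $x,y\in\CC^4$. The corresponding contributions to $\nu_R^2$ and $\nu_{R\setminus\{s\}}^2$ are $\|\eta(x\otimes y)\|^2$ and $\|\beta_1(x\otimes y)\|^2$. Summing and using~\eqref{eq:kappa} gives $\nu_R\leq\kappa\,\nu_{R\setminus\{s\}}$, and hence $\nu_R\leq\kappa^{|R|}\nu_\emptyset$. Therefore
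\begin{subequations}
\begin{align}
  \|\beta_z^{\otimes k}(u\otimes v)\|
  &\geq\nu_\emptyset-\sum_{R\neq\emptyset}|z-1|^{|R|}\nu_R\\
  &\geq\bigl(2-(1+\kappa|z-1|)^k\bigr)\nu_\emptyset ,
\end{align}
\end{subequations}
which is positive under the hypothesis. So $(u,v)$ is not a null pair.
\end{IEEEproof}

\subsection{Proof of the main theorem}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Part~3 is Lemma~\ref{lem:ghz}. Part~2 is Proposition~\ref{prop:reduce}, together with the fact that the cyclotomic polynomial of order $p^j$, $j\geq1$, takes the value $p$ at $1$.

For part~1, let $z$ have order $2r$. Then $z^r=-1$, so $\ell(\cE_z)\leq r$ by part~3. Some field automorphism of $\CC$ sends $z$ to $\zeta=e^{i\pi/r}$. Applied entrywise, it sends null pairs of $H_z^{\otimes k}$ to null pairs of $H_\zeta^{\otimes k}$. Since $|\zeta-1|\leq\pi/r$, Proposition~\ref{prop:short} gives $\ell(\cE_z)\geq cr$ with $c=(\ln2)/(\pi\kappa)$.
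\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:super}]
The numbers $z_\pm$ have modulus $1$ and product $-1$. Their minimal polynomials $2X^2\mp X+2$ take the values $3$ and $5$ at $1$. So parts 2 and~3 of Theorem~\ref{thm:main} give the first claim.

Now let $S\subseteq\MM_n$ be transitive, with $n\leq3$. If $n=3$, then $\dim S\geq5>n^2-6$. So in every case Lemma~\ref{lem:room} shows that tensoring with $S$ preserves transitivity. If $T$ is strongly unextendible, it follows that every $S^{\otimes k}\otimes T^{\otimes k}$ is transitive.
\end{IEEEproof}

\section{The hierarchy of $k$-extendible subspaces}\label{sec:chain}
Let $F_z\subseteq\MM_{3\times4}$ be obtained from $H_z$ by deleting row~$0$. It has dimension $6$, the only value that~\eqref{eq:range} allows for $3\times4$ matrices. The space $F_1$ is transitive and spanned by rank-one matrices, because $H_1$ is. The vector $u^{(k)}$ in~\eqref{eq:ghz} does not involve $\ket0$, so $F_z$ is $k$-extendible whenever $z^k=-1$. We will plant this example in a corner of a larger space, without wasting any dimensions.

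For $m\geq3$ and $n\geq4$, let $\pi:\MM_{m\times n}\to\MM_{3\times4}$ extract the top left corner.

\begin{lemma}\label{lem:pad}
There are $m+n-1$ rank-one matrices in $\MM_{m\times n}$ whose span $S^0$ is transitive and satisfies $\pi(S^0)=F_1$.
\end{lemma}
\begin{IEEEproof}
Choose a basis $a_1b_1^T,\ldots,a_6b_6^T$ of $F_1$. Any three of the $a_l\in\CC^3$ are independent. Otherwise a nonzero $u$ would annihilate them, and a nonzero $v$ would annihilate the other three $b_l\in\CC^4$, giving a null pair. Similarly, any four of the $b_l$ are independent.

We construct $\tilde a_l\in\CC^m$ and $\tilde b_l\in\CC^n$ for $1\leq l\leq m+n-1$. Call the first three coordinates of $\tilde a_l$, and the first four of $\tilde b_l$, their \emph{heads}, and call the remaining coordinates their \emph{tails}. For $l\leq6$, the heads are $a_l$ and $b_l$. For the next $m-3$ values of $l$, the head of $\tilde a_l$ is zero. For the last $n-4$ values, the head of $\tilde b_l$ is zero. Choose all other heads generically. Then any three nonzero heads of the $\tilde a_l$, and any four nonzero heads of the $\tilde b_l$, are independent.

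Any $m$ of the $\tilde a_l$ include three with nonzero heads. Their determinant is a nonzero polynomial in the tails, as one sees by giving those three zero tails and giving the other $m-3$ independent tails. The same holds for any $n$ of the $\tilde b_l$. Choose tails for which none of these determinants vanishes.

A nonzero $u$ now annihilates at most $m-1$ of the $\tilde a_l$, and a nonzero $v$ at most $n-1$ of the $\tilde b_l$. So $u^T\tilde a_l\tilde b_l^Tv\neq0$ for some $l$, and the span of the $\tilde a_l\tilde b_l^T$ is transitive. Their corners are $a_lb_l^T$ for $l\leq6$, and zero otherwise.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:chain}]
If $d<m+n-1$, every subspace is $1$-extendible by the dimension bound. If $\min(m,n)\leq2$ or $d>mn-6$, then Lemma~\ref{lem:room} and induction on $k$ show that every transitive $S$ has transitive tensor powers. So $E_d^1=E_d$ whenever~\eqref{eq:range} fails.

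Now assume~\eqref{eq:range}. This excludes $m=n=3$, so after transposing we may take $m\geq3$ and $n\geq4$. The space $\pi^{-1}(F_1)$ has dimension $mn-6$. Hence there is a $d$-dimensional $S_1$ with
\begin{equation}
  S^0\subseteq S_1\subseteq\pi^{-1}(F_1).
\end{equation}
It is strongly unextendible, by Lemma~\ref{lem:upb} applied to $S^0$.

For $z\neq0$, obtain $S_z$ from $S_1$ by multiplying by $z$ the corner entry that carries this factor in~\eqref{eq:H}. Then $\dim S_z=d$ and $\pi(S_z)=F_z$. A null pair of $F_z^{\otimes r}$, padded with zeros, is a null pair of $S_z^{\otimes r}$. So $S_z\in E_d$ for $z=e^{i\pi/r}$ and every $r\geq1$.

These subspaces converge to $S_1$ as $r\to\infty$. Each $E_d^k$ is closed, since null pairs can be normalised to lie in a compact set, and it does not contain $S_1$. So for every $k$, all sufficiently large $r$ give a subspace in $E_d\setminus E_d^k$.
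\end{IEEEproof}

\section{Nowhere-continuous zero-error capacities}\label{sec:dirichlet}
We amplify the difference between zero and positive capacity in two steps. The first converts a null pair into a noiseless qubit. The second uses that qubit as a catalyst for transmitting many more. Neither step may create a null pair when there was none to begin with.

\subsection{From one bit to one qubit}
Let $|z|=1$, and let $\Sigma$ be the swap on $\CC^4\otimes\CC^4$. Define subspaces of $\MM_{16}$ by
\begin{equation}
\begin{gathered}
  J_0=\MM_{16},\qquad J_{-1}=(H_z\otimes\MM_4)\Sigma,\\
  J_1=J_{-1}^\dagger=\Sigma(H_z\otimes\MM_4).
\end{gathered}
\end{equation}
For $e\in\{-1,0,1\}$, let $T_e=\sum_{a-b=e}\ket a\bra b$, where $a,b\in\{0,1\}$. The space
\begin{equation}
  G_z=\sum_eT_e\otimes J_e\subseteq\MM_{32}
\end{equation}
consists of the $2\times2$ block matrices with equal diagonal blocks and with off-diagonal blocks in $J_{-1}$ and $J_1$. It is self-adjoint and contains $I$.

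\begin{lemma}\label{lem:qubit}
If $H_z^{\otimes k}$ is transitive, then so is $G_z^{\otimes k}$. Otherwise, $G_z^{\otimes k}\succeq\CC I_2$.
\end{lemma}
\begin{IEEEproof}
Suppose that $(x,y)$ is a null pair of $G_z^{\otimes k}$. Write $x=\sum_{\mathbf a}\ket{\mathbf a}\otimes x_{\mathbf a}$ and $y=\sum_{\mathbf b}\ket{\mathbf b}\otimes y_{\mathbf b}$, with $\mathbf a,\mathbf b\in\{0,1\}^k$. For every $\mathbf e\in\{-1,0,1\}^k$ and $N\in\bigotimes_sJ_{e_s}$ we have
\begin{equation}\label{eq:diff}
  \sum_{\mathbf a-\mathbf b=\mathbf e}x_{\mathbf a}^TNy_{\mathbf b}=0 .
\end{equation}
Let $\mathbf a^*$ be lexicographically largest with $x_{\mathbf a^*}\neq0$, and let $\mathbf b^*$ be lexicographically smallest with $y_{\mathbf b^*}\neq0$. Take $\mathbf e=\mathbf a^*-\mathbf b^*$. Since the lexicographic order on $\ZZ^k$ is translation invariant, every term of~\eqref{eq:diff} other than $(\mathbf a^*,\mathbf b^*)$ has $x_{\mathbf a}=0$ or $y_{\mathbf b}=0$. So $\bigotimes_sJ_{e_s}$ has a null pair.

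Each $J_e$ contains $H_z\otimes\MM_4$, up to multiplication by $\Sigma$ on one side. Hence $H_z^{\otimes k}\otimes\MM_{4^k}$ has a null pair, and by Lemma~\ref{lem:upb} so does $H_z^{\otimes k}$. This proves the first claim.

For the second, let $(u,v)$ be a null pair of $H_z^{\otimes k}$ consisting of unit vectors. Put $\xi=\bar u\otimes v$, with $\bar u$ occupying the first $\CC^4$ of each of the $k$ positions. For $M\in H_z^{\otimes k}$ and any $M'$,
\begin{equation}
  \xi^\dagger(M\otimes M')\Sigma^{\otimes k}\xi
  =(u^TMv)(v^\dagger M'\bar u)=0 .
\end{equation}
So $\xi^\dagger N\xi=0$ for $N\in J_{-1}^{\otimes k}$ and, by taking adjoints, for $N\in J_1^{\otimes k}$.

Define the isometry $V\ket a=\ket a^{\otimes k}\otimes\xi$ for $a=0,1$. Consider a spanning element $(\bigotimes_sT_{e_s})\otimes N$ of $G_z^{\otimes k}$. Its compression by $V$ vanishes unless all the $e_s$ equal some $e$, and it is then $(\xi^\dagger N\xi)T_e$. This is zero for $e=\pm1$, and a multiple of $I_2$ for $e=0$.
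\end{IEEEproof}

\subsection{From one qubit to many}
Let $D=2^{q+1}$, let $\mathfrak{sl}_2$ denote the traceless $2\times2$ matrices, and put
\begin{equation}
  L=\mathfrak{sl}_2\otimes\MM_D+\CC I\subseteq\MM_{2D}.
\end{equation}
This space is self-adjoint and contains $I$. It is a simple instance of the activation by a noiseless qubit found by Duan~\cite{Duan}.

\begin{lemma}\label{lem:lock}
If $T$ is transitive, then so is $L\otimes T$. On the other hand, $\CC I_2\otimes L^{\otimes j}\succeq\CC I_{2^{jq+1}}$ for every $j\geq1$.
\end{lemma}
\begin{IEEEproof}
The space $\mathfrak{sl}_2$ is spanned by nilpotent rank-one matrices. It is transitive, because a null pair would make $vu^T$ a nonzero multiple of $I_2$. Two applications of Lemma~\ref{lem:upb} show that $\mathfrak{sl}_2\otimes\MM_D\otimes T$ is transitive, and $L\otimes T$ contains this space.

Let $\Phi=(\ket{00}+\ket{11})/\sqrt2$, so that $\Phi^\dagger(I\otimes M)\Phi=\frac12\tr M$. The isometry $\psi\mapsto\Phi\otimes\psi$ on $\CC^D$ then shows that
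\begin{equation}
  \CC I_2\otimes L\succeq\CC I_D=\CC I_2\otimes\CC I_{2^q}.
\end{equation}
The factor $\CC I_2$ reappears on the right, so it can be combined with the next copy of $L$. Repeating this $j$ times gives the claim.
\end{IEEEproof}

\subsection{Consequences for capacity formulae}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:dirichlet}]
The space $G_z\otimes L$ acts on $32\cdot2D=2^{q+7}$ dimensions, and is spanned by finitely many matrices polynomial in $z$ and $\bar z$. Let $\cF_z$ be the channels given by Lemma~\ref{lem:realise}.

If $C_0(\cE_z)=0$, then every $H_z^{\otimes k}$ is transitive. By Lemmas \ref{lem:qubit} and~\ref{lem:lock}, so is every $G_z^{\otimes k}\otimes L^{\otimes k}$. Hence $C_0(\cF_z)=0$, and $Q_0(\cF_z)=0$ too.

If $C_0(\cE_z)>0$, then $G_z^{\otimes k}\succeq\CC I_2$ for some $k$. Thus
\begin{equation}
  (G_z\otimes L)^{\otimes k}\succeq\CC I_2\otimes L^{\otimes k}
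  \succeq\CC I_{2^{kq+1}},
\end{equation}
and $Q_0(\cF_z)\geq q$.

By Theorem~\ref{thm:main}, the first case includes the transcendental points of the circle, and the second includes the roots of unity of even order. Both sets are dense.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:formula}]
For part~1, let $\Delta=\sup_z|f(\cF_z)-C(\cF_z)|$. By Baire's theorem, $z\mapsto f(\cF_z)$ is continuous at some $z_0$. Approaching $z_0$ through transcendental points gives $f(\cF_{z_0})\leq\Delta$. Approaching it through roots of unity of even order gives $f(\cF_{z_0})\geq q-\Delta$. So $\Delta\geq q/2$.

For part~2, the set $\{z:f_j(\cF_z)<q\}$ is semialgebraic. It contains no root of unity of even order, so it contains no arc, and is therefore finite. Any $z$ that is transcendental and lies outside these countably many finite sets has the stated properties.
\end{IEEEproof}

\section{Conclusions}\label{sec:conclusions}
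The existence proof for superactivation in Ref.~\cite{CCH} avoids a countable union of algebraic sets. We have shown that, in exactly the dimensions~\eqref{eq:range}, this union cannot be replaced by a finite one. Already for channels with four-dimensional input, it can meet an analytic curve in a countable dense set. A channel with no zero-error capacity can therefore be approximated, with no change of rank, by channels that do have some, and in larger dimensions by channels that are noiseless on all but seven of their input qubits.

This has a bearing on how such capacities can be bounded. Any method that is stable under small changes of the phase must fail on our circles. The certificate used here is also an approximation argument, but in a $p$-adic sense: the phase is close to $1$ modulo a prime. Errors that are small in this sense do not accumulate over many channel uses. It also gives a simple account of Corollary~\ref{cor:super}. One channel reduces to an unextendible product basis modulo $3$, the other does so modulo $5$, and there is no prime that works for both.

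Our results do not determine $C_0(\cE_z)$ at the algebraic phases with $f(1)=\pm2^j$, $j\geq0$, other than the roots of unity of even order. Every code that we know of for these channels arises from Lemma~\ref{lem:ghz}. Is it true that $C_0(\cE_z)>0$ \emph{only} if some power of $z$ equals $-1$?

\end{document}
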